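# The Number of Consensus Channels Needed to Track a Target from Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based tracking, each sensor turns its position and bearing into a vector, the network averages these vectors, and the target is read from the average. This paper asks how short the vector can be. We assume noise-free bearings, a continuous encoder common to all sensors, and a continuous decoder that sees only the average. The result must be exact for every placement whose bearings are not all parallel. In the plane, with at least three sensors, the minimum length is four. In $\mathbb R^d$, with at least ten sensors, it is $3d-O(\log d)$, whereas the normal equations use about $d^2/2$ entries. It is exactly $3d-1$ for $d=2^j+1$ and $3d-2$ for $d=2^j+2$, where $j\ge1$. In three dimensions the minimum is therefore eight. It falls to seven if the sensors are blind in a double cone about the vertical, and to six if all bearings point upward. Signum consensus turns our encoder into a finite-time tracker for targets of bounded speed that stay away from the sensors.

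## I. Introduction

We consider the communication cost of locating a maneuvering target with a network of bearing sensors. George [1] showed that a planar network can do this exactly, after a finite transient and without a motion model. Each sensor forms six numbers from its own position and bearing. Six scalar consensus protocols, which we call *channels*, track their averages, and every node then solves a $2\times2$ linear system. No node needs to know where the others are. The method combines averaging of the normal equations [2] with signum dynamic average consensus [3].

In $\mathbb R^d$ this method uses $d(d+3)/2-1$ channels after redundant entries are removed. Bandwidth can be saved by transmitting only some entries at each step [4], but the number of averages stays the same. We ask how many averages are necessary when the sensors may form *any* continuous functions of their data.

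We know of no earlier treatment of this question. Lower bounds for continuous encoders followed by a sum are known for universal set functions, where they grow with the number of inputs [5], [6], and for functions of two moments [7]. Closest in its answer is the work of Wang and Xu [8]. They count the quadratic measurements needed for phase retrieval using non-embedding theorems for projective spaces, and obtain exact values in the same dimensions as we do. In their problem the measurement map itself provides the embedding. Here the encoder is arbitrary, and the decoder is not asked to recover any bearing.

This paper gives an encoder with at most $3d-1$ channels. For ten or more sensors, it also gives a lower bound for all exact schemes with a common continuous encoder and a continuous decoder. The two bounds agree for $d=3,4,5,6$ and infinitely many other $d$, and always differ by $O(\log d)$. The plane and two restricted fields of view are settled as well.

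Sections II and III fix the notation and the problem. Section IV contains the results and their proofs. Section V lists numerical values, and Section VI states what remains open.

## II. Preliminaries

Let $B^m$ and $S^{m-1}$ be the closed unit ball and the unit sphere of $\mathbb R^m$. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Let $X=\mathbb{RP}^{d-1}$ be the space of lines through the origin of $\mathbb R^d$, and let $[v]$ be the line spanned by $v\neq0$. The space of multisets of $N$ lines, with the quotient topology from $X^N$, is denoted $X^{(N)}$. Multisets are written additively, and $\{[v\pm v']\}$ means $[v+v']+[v-v']\in X^{(2)}$.

A *free complex* is a finite cell complex with an involution that permutes its cells freely. A continuous map is *odd* if it commutes with the involutions. Balls and spheres carry the involution $v\mapsto-v$. We use Borsuk's theorems that an odd map $S^m\to S^l$ requires $l\ge m$, and has odd degree if $l=m$. Since $\pi_i(S^l)=0$ for $i<l$, induction over pairs of cells also gives:

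**(O)** Any two odd maps from a free complex of dimension less than $l$ to $S^l$ are homotopic through odd maps.

Let $F$ be the manifold of ordered pairs $(x,y)$ of perpendicular lines in $X$. With the involution $(x,y)\mapsto(y,x)$, it is a free complex of dimension $2d-3$. Define
$$e_d=\min\{e:\text{ there is an odd map }F\to S^{e-1}\}.$$

## III. Problem Formulation

Let $d\ge2$. A *field of view* is a nonempty open set $\Omega\subseteq S^{d-1}$. A *scene* consists of a target $p\in\mathbb R^d$ and sensors $s_1,\dots,s_n\neq p$ whose bearings
$$u_i=\frac{p-s_i}{\|p-s_i\|}$$
lie in $\Omega$. As in [1], no separation between sensors is imposed, so they may coincide. A scene is *regular* if the lines $[u_i]$ are not all equal. This is the rank assumption of [1].

**Definition 1.** A *scheme with $k$ channels* consists of a continuous encoder $f:\mathbb R^d\times\Omega\to\mathbb R^k$ and a decoder $D$ such that
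$$D\Big(\frac1n\sum_{i=1}^n f(s_i,u_i)\Big)=p$$
for every regular scene. The decoder must be continuous on the set of these averages. Both maps may depend on $n$. The least possible $k$ is denoted $\kappa(\Omega,n)$, and $\kappa_d(n)=\kappa(S^{d-1},n)$.

**Proposition 1.** *For $u\in\Omega$, let $M(u)$ be a symmetric positive semidefinite matrix with kernel $[u]$, depending continuously on $u$. If all $M(u)$ lie in an affine space of dimension $m$, then $\kappa(\Omega,n)\le m+d$.*

**Proof:** Let $f(s,u)$ consist of $m$ affine coordinates of $M(u)$ and the vector $M(u)s$. The average of $f$ determines $\bar M=\frac1n\sum M(u_i)$ and $\bar q=\frac1n\sum M(u_i)s_i$. Since $M(u_i)(p-s_i)=0$, we have $\bar q=\bar Mp$. In a regular scene $\ker\bar M=\bigcap_i[u_i]=\{0\}$, so $p=\bar M^{-1}\bar q$. ∎

The algorithm of [1] is the case $M(u)=I-uu^\top$.

**Remark 1.** It matters that sensor positions are known only locally. For two targets $p,q$,
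$$(u_i(p)-u_i(q))^\top(p-q)=(\|p-s_i\|+\|q-s_i\|)\,(1-u_i(p)^\top u_i(q))\ge0 .$$
For $p\neq q$, equality forces $s_i$ onto the line $pq$. A decoder that knew every $s_i$ could therefore identify the target of a regular scene from the $d$ entries of the mean bearing.

## IV. Proposed Algorithm and Its Optimality

We first record two known results from topology.

**Lemma 1.**

1. *For $j\ge1$, $e_d=2d-2$ if $d=2^j+1$, and $e_d=2d-3$ if $d=2^j+2$.*
2. *$e_d\ge 2d-O(\log d)$.*
3. *$e_d\ge d+1$ for all $d\ge3$.*

**Proof:** The space of ordered pairs of distinct lines retracts equivariantly onto $F$ [12, Sec. 4.2]. Hence, by [12, Thms. 1.3 and 1.4], $e_d$ is the smooth embedding dimension of $\mathbb{RP}^{d-1}$ when $d-1>15$ or $d-1\in\{2,4,8,9\}$. The classical embedding dimensions give part 1, except for $d=4,6$. Those two values are in [13, Thm. 3.1 and Remark 3.5]; see also (20) and (21) there.

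Davis [14] proved that $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$, where $\alpha(m)$ is the binary digit sum of $m$. Taking $m=\lfloor d/2\rfloor-\lceil\log_2d\rceil$ for large $d$ gives part 2.

Part 3 follows from part 1 because $e_d$ is nondecreasing in $d$. ∎

The next lemma is a form of the equivariant suspension theorem of Conner and Floyd [15]. We include the standard argument.

**Lemma 2.** *Let $r\ge2$, and let $Z$ be a free complex of dimension at most $2r-1$. Suppose that $\Psi:B^m\times Z\to S^{m+r}$ is odd and that $\Psi(\xi,z)$ is independent of $z$ when $\|\xi\|=1$. Then there is an odd map $Z\to S^r$.*

**Proof:** By (O), after adding a collar to the ball we may assume $\Psi(\xi,z)=(\xi,0)$ for $\|\xi\|=1$. Let $\mathcal M$ be the space of maps $h:B^m\to S^{m+r}$ with these boundary values, with the involution $h\mapsto-h(-\,\cdot)$. Then $\Psi$ defines an odd map $Z\to\mathcal M$. There is also an odd embedding
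$$\iota:S^r\to\mathcal M,\qquad \iota(v)(\xi)=\big(\xi,\sqrt{1-\|\xi\|^2}\,v\big).$$
The space $\mathcal M$ is homotopy equivalent to the $m$-fold loop space of $S^{m+r}$. The hemispheres $\iota(v)$ sweep out $S^{m+r}$ once, so $\iota$ corresponds to the $m$-fold suspension map. By Freudenthal's theorem, the pair $(\mathcal M,\iota(S^r))$ is $(2r-1)$-connected. The map $Z\to\mathcal M$ can thus be deformed into $\iota(S^r)$ through odd maps, one pair of cells at a time. ∎

### A. An Encoder with Linearly Many Channels

We project $\mathbb R^d$ onto a family of planes, apply the construction of [1] in each, and integrate. The family comes from complex polynomial multiplication, which Hopf and James used to embed projective spaces (see [11]). The resulting matrices play the role of the dual certificates of PhaseLift, for which linear measurement counts are known [9], [10].

**Theorem 1.** *For $\Omega=S^{d-1}$ there is a scheme, independent of $n$ and with a real-analytic encoder, that has $3d-2$ channels if $d$ is even and $3d-1$ channels if $d$ is odd.*

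**Proof:** Let $m=\lceil d/2\rceil$. Identify vectors $v\in\mathbb R^d$, linearly over $\mathbb R$, with complex polynomials $P_v$ of degree less than $m$. For odd $d$, use only polynomials with real constant term. All integrals below are with respect to area on the unit disc.

Let $V$ be the space of symmetric matrices spanned by the following quadratic forms in $v$: the form $\int|P_v|^2$, and the real and imaginary parts of the $2m-1$ coefficients of $P_v^2$. For odd $d$, one of these imaginary parts is zero. Thus $\dim V\le2d-1$ for even $d$, and $\dim V\le2d$ for odd $d$.

For $u\in S^{d-1}$, define the symmetric matrix $M_0(u)$ by
$$v^\top M_0(u)v=\int\frac{\big(\operatorname{Im}(\overline{P_u}P_v)\big)^2}{|P_u|^2}
=\frac12\int|P_v|^2-\frac12\operatorname{Re}\int\frac{\overline{P_u}}{P_u}\,P_v^2 .$$
The last expression shows that $M_0(u)\in V$. The middle one is nonnegative, and it vanishes exactly when $P_v/P_u$ is real on the disc away from the zeros of $P_u$. A real-valued holomorphic function on a domain is constant. Hence $\ker M_0(u)=[u]$.

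It remains to make an analytic choice with fixed trace. Let
$$\mathcal A_u=\{M\in V:\ Mu=0,\ \operatorname{tr}M=d-1\}.$$
If $v^\top Mu=0$ for all $M\in V$, then polarization gives $P_vP_u=0$, so $v=0$. Thus $M\mapsto Mu$ maps $V$ onto $\mathbb R^d$. Its kernel contains $M_0(u)$, which has positive trace. The $d+1$ equations defining $\mathcal A_u$ are therefore independent for every $u$, and $\mathcal A_u$ varies analytically.

The set $\{M\in\mathcal A_u: M+uu^\top\succ0\}$ is bounded, convex and relatively open. It contains a multiple of $M_0(u)$. On this set, $\log\det(M+uu^\top)$ has negative definite Hessian and tends to $-\infty$ at the boundary. Its unique maximizer $M(u)$ is analytic in $u$, by the implicit function theorem.

Each $M(u)$ is positive semidefinite with kernel $[u]$, and all lie in one affine hyperplane of $V$. Proposition 1 gives a scheme with $\dim V-1+d$ channels. ∎

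### B. Optimality Result

Fix any scheme. Write $g_p(u)=f(p-u,u)$ for the vector formed by a sensor that sees $p$ at unit range in direction $u$. When $\pm u\in\Omega$, put
$$G_p([u])=g_p(u)+g_p(-u),$$
and extend $G_p$ additively to multisets of lines. Each line thus stands for two sensors on opposite sides of the target. The lower bounds use only the continuity of $f$ and the following lemma.

**Lemma 3.**

1. *Regular scenes with different targets have different sums $\sum_i f(s_i,u_i)$.*
2. *Let $1\le N<n$. Suppose that $u_1,\dots,u_N\in\Omega$ lie on one line $\ell\in X$, and that $v_1,\dots,v_N\in\Omega$ do not all lie on $\ell$. Then $\sum_i g_0(u_i)\ne\sum_i g_0(v_i)$.*

**Proof:** Part 1 is immediate. For part 2, suppose the sums agree. Put $u_i=v_i=u_1$ for $N<i\le n$, and let $\bar\phi$ be the common average of the two extended lists. The sensors $-v_i$ with target $0$ form a regular scene, so $D(\bar\phi)=0$.

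The sensors $-u_i$ see the point $q=u_1/2$ with bearings $u_i$. Move the last of them to $q-\frac32u'$, where $u'\in\Omega\setminus\ell$ and $u'\to u_1$. This gives regular scenes with target $q$ whose averages tend to $\bar\phi$. By continuity $D(\bar\phi)=q\neq0$, a contradiction. ∎

Let $E$ be the quotient of $F\times[-1,1]$ in which $(x,y,t)$ forgets $y$ when $t=1$ and forgets $x$ when $t=-1$. It has the involution $\tau(x,y,t)=(y,x,-t)$. The main step is to build a family of sensor arrangements, indexed by $E$, with two properties. The scheme must distinguish the arrangements at $z$ and $\tau z$, and the whole family must contract to a single arrangement.

**Lemma 4.** *Let $\Omega=S^{d-1}$ and $n\ge9$. There is a null-homotopic map $\mu:E\to X^{(4)}$ such that*
$$G_0(\mu(z))\neq G_0(\mu(\tau z))\qquad\text{for all }z\in E. \tag{1}$$

**Proof:** By symmetry, it suffices to check (1) for $z=(x,y,t)$ with $t\ge0$.

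For a unit vector $b$, let $R_b$ be the reflection in $b^\perp$. Write $x=[v+cb]$ with $v\perp b$ and $\|v\|^2+c^2=1$, and set
$$C^b_\sigma(x)=\{[(1-\sigma)v\pm(|c|+\sigma)b]\},\qquad 0\le\sigma\le1 .$$
This is unchanged under $(v,c)\mapsto(-v,-c)$. It is therefore a homotopy from $x\mapsto x+R_bx$ to the constant $2[b]$. For $\sigma<1$, its two lines coincide only if $v=0$ or $c=\sigma=0$, and then both equal $x$.

*Odd $d$.* Here $-R_b\in SO(d)$, so there is a path of rotations $T_\sigma$ from $I$ to $-R_b$. Follow the homotopy $x+T_\sigma x$ by $C^b_\sigma(x)$, and reparametrize by $[0,1]$. The result is a homotopy $K^b_\sigma(x)$ from $2x$ to $2[b]$. For $\sigma<1$, it either equals $2x$ or has two different lines.

Take orthonormal $b_1,b_2$, and let $K_\sigma=K^{b_1}_\sigma+K^{b_2}_\sigma$. For every $\sigma\in[0,1]$, the multiset $K_\sigma(x)$ either equals $4x$ or contains two different lines. Moreover, $K_1$ is constant. Define
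$$\mu(x,y,t)=K_{t^-}(x).$$
This is well defined on $E$, and $K_{\max\{t^-,\lambda\}}(x)$, $0\le\lambda\le1$, is a null-homotopy. For $t\ge0$ we have $\mu(z)=4x$, while $\mu(\tau z)=K_t(y)$ contains a line other than $x$. Lemma 3 with $N=8$ gives (1).

*Even $d$.* Let $J$ be an orthogonal matrix with $J^2=-I$. Let $\hat x,\hat y$ be unit vectors on $x,y$, and define
$$\nu(x,y,t)=\exp\!\big(\tfrac{\pi}{2}t^-J\big)\{[(1-t^-)\hat x\pm t^-\hat y]\},$$
$$\eta(x,y,t)=\{[(1+t)\hat x\pm(1-t)\hat y]\}.$$
Both are independent of the signs of $\hat x,\hat y$ and are well defined on $E$. Also $\eta\circ\tau=\eta$. Fix $b$ and put $\mu=\nu+R_b\eta$.

The map $\nu$ is homotopic to $\eta$. First scale the rotation angle to zero. Then move the coefficients $(1-t^-,t^-)$ linearly to $(1+t,1-t)$. The coefficient pair never vanishes. Its second entry stays zero at $t=1$ and its first stays zero at $t=-1$, so the homotopy is defined on $E$. Hence $\mu$ is homotopic to $\eta+R_b\eta$, which is contracted by applying $C^b_\sigma$ to both lines of $\eta$.

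The terms $R_b\eta$ cancel in (1). For $t\ge0$ we have $\nu(z)=2x$. The multiset $\nu(\tau z)$ is $2y$ at $t=0$, has two different lines for $0<t<1$, and is $2Jx$ at $t=1$. Since $y$ and $Jx$ are perpendicular to $x$, Lemma 3 with $N=4$ gives (1). ∎

**Theorem 2.** *Let $d\ge3$ and $n\ge10$. Then*
$$\kappa_d(n)\ge d+1+e_d. \tag{2}$$
*Consequently $\kappa_d(n)=3d-O(\log d)$, uniformly in $n\ge10$, and for every $j\ge1$,*
$$\kappa_d(n)=\begin{cases}3d-1,& d=2^j+1,\\ 3d-2,& d=2^j+2.\end{cases}$$

**Proof:** Suppose that (2) fails. After adding zero channels, we have a scheme with $k=d+e_d$. By Lemma 1, $k\ge2d+1$.

Let $\mu_\lambda$, $0\le\lambda\le1$, be a homotopy from the map of Lemma 4 to a constant. Let $b_1,b_2$ be orthonormal. For $p\in B^d$ and $z\in E$, put
$$H(p,z)=G_p\big(\mu_{\|p\|}(z)\big)+g_p(b_1)+(n-9)\,g_p(b_2).$$
This is the sum for a regular scene with $n$ sensors and target $p$. The difference
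$$H(p,z)-H(-p,\tau z)$$
is nonzero for $p\ne0$ by part 1 of Lemma 3, and for $p=0$ by (1). Normalizing it gives an odd map
$$\Psi:Q\times F\to S^{k-1},\qquad Q=B^d\times[-1,1].$$

Consider $\Psi$ on $\partial Q\times F$. It depends only on $p$ when $\|p\|=1$, only on $(p,x)$ when $t=1$, and only on $(p,y)$ when $t=-1$. It therefore factors through the corresponding quotient, which is the join
$$W=S^{d-1}*(X\sqcup X).$$
This is a free complex of dimension $2d-1<k-1$. The odd map
$$(p,t,x,y)\mapsto\big(p,\;t\sqrt{1-\|p\|^2}\big)\in S^d\subset S^{k-1}$$
on $\partial Q\times F$ also factors through $W$. By (O), the two maps are homotopic through odd maps.

Attach this homotopy as a collar, and identify the enlarged $Q$ radially with $B^{d+1}$. We obtain an odd map $B^{d+1}\times F\to S^{k-1}$ whose boundary values do not depend on the point of $F$.

Now apply Lemma 2 with $m=d+1$ and $r=k-d-2=e_d-2$. Its hypotheses hold because $r\ge d-1\ge2$ and $\dim F=2d-3\le2r-1$. It yields an odd map $F\to S^{e_d-2}$, contrary to the definition of $e_d$. This proves (2). The remaining claims follow from Lemma 1 and Theorem 1. ∎

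**Remark 2.** For $n\ge11$, Theorem 2 remains true if each node's continuous decoder also receives that node's own $(s_i,u_i)$. Indeed, such a scheme for $n+1$ sensors satisfies Lemma 3 for $n$ sensors. For part 1, with targets $p\ne q$, add to both scenes a sensor on the line $pq$ outside the segment, and decode there. For part 2, decode at a padding sensor that is not moved.

### C. Restricted Fields of View

Ground sensors observing an airborne target have bearings in an open hemisphere. Azimuth–elevation sensors that cannot point near the vertical have bearings in a band.

**Theorem 3.**

1. *For every $\Omega$ and $n\ge3$, $\kappa(\Omega,n)\ge2d$. Equality holds if $\Omega$ lies in an open hemisphere. Also, $\kappa_2(n)=4$.*
2. *Let $d=3$, $0<\delta<1$ and $\Omega=\{u\in S^2:|u^{(3)}|<\delta\}$, where $u^{(3)}$ is the vertical component. Then $\kappa(\Omega,n)=7$ for $n\ge5$.*

**Proof:** *Part 1.* Choose $b_1\in\Omega$ and a unit vector $b_2\perp b_1$. For small $a\in b_1^\perp$, let $u(a)=(b_1+a)/\|b_1+a\|\in\Omega$. Different $a$ give different lines. For $(p,a,t)$ on a small sphere about the origin of $\mathbb R^d\times b_1^\perp\times\mathbb R\cong\mathbb R^{2d}$, put
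$$H(p,a,t)=g_p(u(a))+g_p\big(u(a+(t^++\|p\|)b_2)\big)+(n-2)g_p(b_1).$$
We claim that $H(p,a,t)-H(-p,-a,-t)$ never vanishes. If $p\neq0$, both scenes are regular and their targets differ. If $p=0$, we may assume $t\ge0$, and the difference is
$$g_0(u(a))+g_0(u(a+tb_2))-2g_0(u(-a)).$$
Since $(a,t)\ne0$, this is nonzero by Lemma 3 with $N=2$. We obtain an odd map $S^{2d-1}\to S^{k-1}$, so $k\ge2d$. With Theorem 1, this gives $\kappa_2(n)=4$.

For a hemisphere, choose coordinates $v=(v',v^{(d)})$ such that $u^{(d)}>0$ on $\Omega$. Each sensor forms $a=u'/u^{(d)}$ and $c=s'-s^{(d)}a$, so that $c=p'-p^{(d)}a$. The averages of the $2d$ numbers $(a,c,\|a\|^2,a^\top c)$ give the target by linear regression:
$$p^{(d)}=-\frac{\overline{a^\top c}-\bar a^\top\bar c}{\overline{\|a\|^2}-\|\bar a\|^2},\qquad p'=\bar c+p^{(d)}\bar a .$$
The denominator is positive in a regular scene.

*Part 2.* Complete $u$ to an orthonormal basis $u,h,v$ with $h$ horizontal. Put $\lambda=1/(1-(u^{(3)})^2)$ and $\Lambda=1/(1-\delta^2)>\lambda$. The matrix
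$$M(u)=\lambda vv^\top+(\Lambda-\lambda)hh^\top$$
is continuous in $u$ and positive semidefinite with kernel $[u]$. It satisfies $M_{33}=1$ and $\operatorname{tr}M=\Lambda$. Proposition 1 gives $4+3=7$ channels.

Suppose that six channels suffice. Let $T_\theta$ be rotation by $\theta$ about the vertical, and let $x_\theta(a_1,a_2)=[T_\theta(1,a_1,a_2)^\top]$. Fix $b\in\Omega$. For $(p,a_1,a_2,t)$ on a small sphere about the origin of $\mathbb R^6$, put
$$H_\theta=G_p\big(x_\theta(a_1,a_2)\big)+G_p\big(x_\theta(a_1+t^++\|p\|,\,a_2)\big)+(n-4)g_p(b).$$
As in part 1, now with $N=4$, the odd part of $H_\theta$ never vanishes. It defines a continuous family of odd maps $\Psi_\theta:S^5\to S^5$, all of the same odd degree. However, $x_\pi(a_1,a_2)=x_0(a_1,-a_2)$. Thus $\Psi_\pi$ is $\Psi_0$ composed with a reflection, and $\deg\Psi_\pi=-\deg\Psi_0$. This is a contradiction. ∎

### D. Distributed Tracking Algorithm

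Let the sensors be stationary and communicate over a connected undirected graph with neighbor sets $\mathcal N_i$. Let $(f,D)$ be the scheme of Theorem 1.

**Algorithm 1.** Node $i$ sets $w_i(t_0)=0$ and, for $t\ge t_0$:

1. forms $\phi_i=f(s_i,u_i(t))$;
2. sends $\hat\phi_i=w_i+\phi_i$ to its neighbors;
3. integrates $\dot w_i=-\beta\sum_{j\in\mathcal N_i}\operatorname{sgn}(\hat\phi_i-\hat\phi_j)$, entrywise;
4. reads a matrix $\hat M_i$ and a vector $\hat q_i$ from $\hat\phi_i$, and outputs $p_i=\hat M_i^{-1}\hat q_i$ whenever $\hat M_i$ is invertible.

**Assumption 1.** The scene is regular at all times, and every entry of every $\phi_i(t)$ is $\gamma$-Lipschitz.

Since $f$ is analytic and $\|\dot u_i\|\le\|\dot p\|/\|p-s_i\|$, such a $\gamma$ exists if the target has bounded speed and its distance from the sensors is bounded below.

**Theorem 4.** *Let Assumption 1 hold, and let $\beta>n\gamma$. Let $\tilde\phi$ stack the errors $\hat\phi_i-\frac1n\sum_j\phi_j$. Then every Filippov solution of Algorithm 1 satisfies $p_i(t)=p(t)$ for all $i$ and all*
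$$t\ge t_0+\frac{\sqrt n\,\|\tilde\phi(t_0)\|}{\beta-n\gamma}.$$

**Proof:** We use the Lyapunov argument of [1], [3] on one channel at a time. Let $\varepsilon\in\mathbb R^n$ be the error in that channel, and let $\Delta=\max_i\varepsilon_i-\min_i\varepsilon_i$. Since $\sum_iw_i=0$, we have $\sum_i\varepsilon_i=0$, and so $|\varepsilon_i|\le\Delta$. By connectivity, for almost every $t$,
$$\frac12\frac{d}{dt}\|\varepsilon\|^2\le-\beta\sum_{\text{edges }\{i,j\}}|\varepsilon_i-\varepsilon_j|+\gamma\sum_i|\varepsilon_i|\le-(\beta-n\gamma)\Delta\le-\frac{\beta-n\gamma}{\sqrt n}\,\|\varepsilon\| .$$
Every channel is therefore exact from the stated time on, and Proposition 1 gives $p_i=p$. ∎

## V. Numerical Results

The table compares channel counts for $\Omega=S^{d-1}$ and $n\ge10$. The values are exact and involve no simulation.

| $d$ | 2 | 3 | 4 | 5 | 6 | 9 | 10 | 17 | 18 |
|---|---|---|---|---|---|---|---|---|---|
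| All entries, as in [1] | 6 | 12 | 20 | 30 | 42 | 90 | 110 | 306 | 342 |
| Symmetry and trace removed | 4 | 8 | 13 | 19 | 26 | 53 | 64 | 169 | 188 |
| Minimum $\kappa_d(n)$ | **4** | **8** | **10** | **14** | **16** | **26** | **28** | **50** | **52** |

The reduced normal equations are optimal in the plane and in space. By Theorem 1, they are optimal in no higher dimension.

For $d=4$, an optimal encoder has a short formula. With $J$ orthogonal and $J^2=-I$, take
$$M(u)=I-uu^\top+(Ju)(Ju)^\top .$$
Its eigenvalues are $0,1,1,2$, and its kernel is $[u]$. The matrix $M(u)-I$ lies in the six-dimensional space of symmetric matrices that anticommute with $J$. Proposition 1 then gives ten channels.

## VI. Conclusion

For continuous schemes with a common encoder and at least ten sensors, exact triangulation in $\mathbb R^d$ takes $3d-O(\log d)$ averages. In space it takes six, seven or eight when the field of view is a hemisphere, a band or the whole sphere, respectively.

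The exact value for general $d$ remains open. The first gap is $17\le\kappa_7(n)\le20$ for $n\ge10$. Theorem 2 does not cover fewer than ten sensors, an enforced separation between sensors, or encoders that depend on node labels or on the current estimate. We have also not bounded the sensitivity to noise of the encoder in Theorem 1 as $d$ grows.

## References

[1] J. George, "A finite-time algorithm for the distributed tracking of maneuvering target," arXiv:2001.11234.

[2] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," *Proc. IPSN*, 2005.

[3] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[4] B.-J. Jeon and S. He, "Information-weighted consensus filter with partial information exchange," arXiv:2112.08121.

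[5] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, "Universal approximation of functions on sets," arXiv:2107.01959.

[6] A. Syed, A. Nambiar, and J. W. Siegel, "Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling," arXiv:2605.08377.

[7] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536.

[8] Y. Wang and Z. Xu, "Generalized phase retrieval: Measurement number, matrix recovery and beyond," arXiv:1605.08034.

[9] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," arXiv:1208.6247.

[10] M. Kech, "Explicit frames for deterministic phase retrieval via PhaseLift," arXiv:1508.00522.

[11] I. M. James, "Some embeddings of projective spaces," *Proc. Cambridge Philos. Soc.*, vol. 55, pp. 294–298, 1959.

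[12] J. González and P. Landweber, "Symmetric topological complexity of projective and lens spaces," arXiv:0809.0816.

[13] C. Domínguez, J. González, and P. Landweber, "The integral cohomology of configuration spaces of pairs of points in real projective spaces," arXiv:1106.4593.

[14] D. M. Davis, "A strong nonimmersion theorem for real projective spaces," *Ann. of Math.*, vol. 120, pp. 517–528, 1984.

[15] P. E. Conner and E. E. Floyd, "Fixed point free involutions and equivariant maps," *Bull. Amer. Math. Soc.*, vol. 66, pp. 416–441, 1960.
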